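\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newenvironment{pf}{\par\noindent\emph{Proof:}\quad}{\hfill$\blacksquare$\par\medskip}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}

\title{A half-space method for consensus on hemispheres\\ with switching graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the hemisphere theorem of Thunberg,
Markdahl, Bernard and Goncalves for the classical consensus protocol on the unit
sphere. The directed graph is uniformly quasi-strongly connected, and each
neighborhood switches with a positive dwell time. The weights are Lipschitz
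functions of distance, positive except possibly at distance zero. The theorem
says that the consensus set is globally uniformly asymptotically stable relative
to every closed ball in an open hemisphere. The proof rests on the fact that,
along a trajectory, every linear function of the states solves the same positive
linear system. One differential inequality and a count of the agents close to
two hyperplanes then give the theorem, with an explicit convergence time. No
transformed dynamics and no general agreement theorem are needed. The same
linear system gives a short proof that the lifted protocol of those authors
converges from all nonzero initial states when the graph is uniformly strongly
connected and the active weights are bounded away from zero. In that setting the
limit is nonzero exactly when the agents on the sphere reach consensus.
\end{abstract}

\section{Introduction}

We study agents on $\Sp$, $d\ge2$, each of which steers in its tangent plane
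toward a weighted sum of the states of its current neighbors. The neighborhoods
switch with a positive dwell time. The weights are Lipschitz functions of
distance and are positive except possibly at distance zero. The main result of
\citet[Proposition~6]{TMBG} concerns uniformly quasi-strongly connected graphs.
It states that the consensus set is then globally uniformly asymptotically stable
relative to each closed ball in an open hemisphere. We prove this result, with no
added assumption, from elementary facts about linear differential equations.

The protocol includes the Kuramoto model with identical frequencies ($d=2$) and
the alignment of directions in space ($d=3$). Convergence on hemispheres was
obtained for attitude synchronization by \citet{TSMHH}, and for fixed directed
graphs in any dimension by \citet{LS}. Exponential rates are given by \citet{ZZ}
for fixed directed graphs and by \citet[Lemma~6.4]{GLPR} for self-attention
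dynamics. For fixed undirected connected graphs, suitable weights and $d\ge3$,
convergence is almost global \citep{MTG}.

The proofs known to us at the above level of generality have two stages. The
protocol is first transformed into a consensus protocol in Euclidean space. A
general theorem on nonlinear switching systems, such as Theorem~2 of \citet{THG},
is then invoked, and most of the work is in the proof of that theorem.
Section~\ref{sec:earlier} recalls these arguments and explains why the shorter
ones available for linear protocols do not suffice.

In the half-space method the agents stay on the sphere. We enclose them in a
wedge between two hyperplanes through the origin. An agent that has a neighbor
away from one of the hyperplanes is itself away from that hyperplane a fixed time
later. A root of the graph cannot be close to both hyperplanes. Hence, after
$n-1$ time windows, one hyperplane has been vacated by all $n$ agents, and the
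wedge can be narrowed.

Several of these ideas have earlier sources. Contracting the range of a scalar
quantity by moving one agent per window away from its extremes is the strategy of
\citet{Moreau}. Our count of two sets adapts the argument of \citet{CFN} that a
product of $n-1$ rooted graphs with self-loops is nonsplit. The opening of the
wedge is measured by a gnomonic coordinate, as in \citet{TSMHH} and \citet{LS}.
Writing the states as nonnegative combinations of earlier states along a fixed
trajectory is used by \citet{Wu} in Euclidean space and by \citet{ST} for a
discrete-time protocol on spheres. Our contribution is to carry out these steps
directly for the protocol on the sphere, and to handle vanishing weights by the
two-case estimate in Proposition~\ref{prop:edge}. As a by-product, we find that
the reciprocal norms of the lifted states of \citet{TMBG} solve the same linear
system as the states on the sphere. This also shortens the analysis of the lifted
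protocol.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ agents with states $x_i(t)\in\Sp=\{y\in\R^d:\|y\|=1\}$, where
$\|\cdot\|$ is the Euclidean norm. A closed ball contained in an open hemisphere
is a set
\begin{equation}\label{eq:ball}
B=\{y\in\Sp:\ p^Ty\ge c\},\qquad \|p\|=1,\quad 0<c\le1 .
\end{equation}
(Larger balls contain antipodal points.)

Agent $i$ has a piecewise constant, right-continuous neighborhood
$\N_i(t)\subset\{1,\dots,n\}$. Consecutive switches of $\N_i$ are more than
$\tau_D>0$ apart. Nothing is assumed about the time between switches of different
agents. The graph $\G(t)$ has the edge $(i,j)$ when $j\in\N_i(t)$, and
$\G([t_1,t_2))$ is the union of these graphs over $[t_1,t_2)$. A \emph{root} is a
node that can be reached from every other node by a directed path. We call
$\G(t)$ \emph{uniformly quasi-strongly connected} if there is $T>0$ such that
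each $\G([t,t+T))$ has a root, which may depend on $t$. We call it
\emph{uniformly strongly connected} if $T$ can be chosen so that all nodes of
these graphs are roots.

The closed loop system is
\begin{equation}\label{eq:sys}
\dot x_i=(I-x_ix_i^T)\sum_{j\in\N_i(t)}f_{ij}(\|x_j-x_i\|)\,x_j ,
\end{equation}
where each $f_{ij}$ is Lipschitz on $[0,2]$ and positive on $(0,2]$. The value
$f_{ij}(0)=0$ is allowed. The right-hand side is Lipschitz in the state and
tangent to the compact manifold $(\Sp)^n$, so solutions exist and are unique for
all $t\ge0$. These assumptions are in force throughout.

The consensus set is $\A=\{x:x_1=\dots=x_n\}$. The diameter
$D(x)=\max_{i,j}\|x_i-x_j\|$ satisfies
\[
\tfrac12D(x)\le\dist(x,\A)\le\sqrt n\,D(x),
\]
so stability of $\A$ can be expressed in terms of $D$. The set $\A$ is
\emph{globally uniformly asymptotically stable} relative to a forward invariant
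set $B^n$ if for each $\epsilon>0$ there are $t_\epsilon,\delta>0$ such that all
solutions starting in $B^n$ satisfy the following.
\begin{enumerate}
\item $D(x(t))\le\epsilon$ for all $t\ge t_\epsilon$.
\item If $D(x(0))\le\delta$, then $D(x(t))\le\epsilon$ for all $t\ge0$.
\end{enumerate}
Our bounds depend on the graph only through $n$, $T$ and $\tau_D$. They are
therefore uniform in the initial time as well.

\section{Projection and lifting methods}\label{sec:earlier}

This section is for comparison, and no proof below depends on it. The gnomonic
projection $x_i\mapsto x_i/p^Tx_i$ turns \eqref{eq:sys} on a hemisphere into a
consensus protocol in a hyperplane. The lifting method of \citet{TMBG} writes
$x_i=z_i/\|z_i\|$, where
\begin{equation}\label{eq:lift}
\dot z_i=\sum_{j\in\N_i(t)}
f_{ij}\!\left(\left\|\frac{z_j}{\|z_j\|}-\frac{z_i}{\|z_i\|}\right\|\right)
\frac{\|z_i\|}{\|z_j\|}\,(z_j-z_i).
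\end{equation}
In both cases it remains to prove agreement for a nonlinear switching system.
For this, \citet{TMBG} use Theorem~2 of \citet{THG}. A related theorem, for a
common switching signal with a dwell time, is due to \citet{LFM}. Shorter
arguments are available when the weights, integrated over each time window,
dominate a suitably connected weighted graph \citep{Moreau,Wu}.

A lower bound of that kind fails at consensus if $f_{ij}(0)=0$, and convergence
need not be exponential. For two mutual neighbors with $f_{ij}(r)=r$, the angle
between the agents obeys $\dot\theta=-4\sin(\theta/2)\sin\theta$ and decays like
$1/t$. The same weights cause a difficulty for the lifting method, because
$z_1=p$, $z_2=2p$ is then an equilibrium of \eqref{eq:lift}. Thus Proposition~5
of \citet{TMBG}, the agreement statement for the $z_i$'s from which their main
result is derived, needs an additional assumption. The main result itself holds
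as stated, as we now show.

\section{The half-space method}

\subsection{Consensus on hemispheres}\label{sec:main}

Fix a solution of \eqref{eq:sys}. Put $a_{ij}(t)=f_{ij}(\|x_j(t)-x_i(t)\|)$ if
$j\in\N_i(t)$, and $a_{ij}(t)=0$ otherwise. Put
$\lambda_i=\sum_ja_{ij}x_i^Tx_j$. Then \eqref{eq:sys} reads
$\dot x_i=\sum_ja_{ij}x_j-\lambda_ix_i$. Hence, for every fixed $q\in\R^d$, the
numbers $u_i=q^Tx_i$ solve the linear system
\begin{equation}\label{eq:lin}
\dot u_i=\sum_ja_{ij}(t)u_j-\lambda_i(t)u_i .
\end{equation}
Let $\Phi(t,s)$ be its transition matrix. With
$K=1+n\max_{i,j}\max_{[0,2]}f_{ij}$ we have $|\lambda_i|\le\sum_ja_{ij}\le K-1$.

\begin{prop}\label{prop:inv}
For $t\ge s$, the entries of $\Phi(t,s)$ are nonnegative and its row sums are at
least $1$. Consequently, if $b\ge0$ and $q^Tx_i(s)\ge b$ for all $i$, then
$q^Tx_i(t)\ge b$ for all $i$ and all $t\ge s$.
\end{prop}

\begin{pf}
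For a solution $u$ of \eqref{eq:lin}, the functions $v_i=e^{K(t-s)}u_i$ satisfy
\begin{equation}\label{eq:v}
\dot v_i=(K-\lambda_i)v_i+\sum_ja_{ij}v_j .
\end{equation}
All coefficients are nonnegative, so Picard iteration shows that nonnegative
initial values give nonnegative solutions. Thus $\Phi(t,s)\ge0$ entrywise. Since
$x_i(t)=\sum_j\Phi_{ij}(t,s)x_j(s)$ and the states are unit vectors, the triangle
inequality gives $\sum_j\Phi_{ij}(t,s)\ge1$. Multiplying the same identity by
$q^T$ gives the last claim.
\end{pf}

Next we show that distance from a hyperplane is passed on along edges. Let
$\Delta=T+2\tau_D$, and let $\G_s=\G([s+\tau_D,s+\tau_D+T))$. Let $\phi(r)$ be
the minimum of $1$ and of all the $f_{ij}$'s on $[r,2]$, so that $\phi(r)>0$ for
$r>0$. For $0<\epsilon\le1$ define
\[
\gamma(\epsilon)=\tfrac12\tau_De^{-K\Delta}\rho\,\phi(\rho/2),
\qquad\text{where }\rho=e^{-K\Delta}\epsilon .
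\]
Since $\tau_D\le e^{K\Delta}$, we have $0<\gamma(\epsilon)\le\rho\le\epsilon$.

\begin{prop}\label{prop:edge}
Let $\|q\|\le1$ and $0<\epsilon\le1$. Suppose all the $u_k=q^Tx_k$ are
nonnegative at time $s$, and $u_j(s)\ge\epsilon$. If $i=j$, or if $(i,j)$ is an
edge of $\G_s$, then $u_i(s+\Delta)\ge\gamma(\epsilon)$.
\end{prop}

\begin{pf}
By Proposition~\ref{prop:inv}, $v_k\ge u_k\ge0$ for all $k$ and all $t\ge s$. By
\eqref{eq:v}, every $v_k$ is then nondecreasing. Hence $u_j\ge\rho$ on
$[s,s+\Delta]$, which settles the case $i=j$.

If $(i,j)$ is an edge of $\G_s$, the dwell time gives a subinterval of
$[s,s+\Delta]$ of length $\tau_D$ on which $j\in\N_i(t)$. At each time in this
subinterval, either $u_i\ge\rho/2$, or else $\|x_j-x_i\|\ge u_j-u_i\ge\rho/2$ and
so $a_{ij}\ge\phi(\rho/2)$. In both cases \eqref{eq:v} gives
\[
\dot v_i\ge u_i+a_{ij}u_j\ge\tfrac12\rho\,\phi(\rho/2).
\]
Integration yields $v_i(s+\Delta)\ge\frac12\tau_D\rho\,\phi(\rho/2)$, which is
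the claim.
\end{pf}

Let $L=(n-1)\Delta$, and let $\eta$ be the $(n-1)$-fold iterate of $\gamma$.

\begin{prop}\label{prop:two}
Suppose $\G(t)$ is uniformly quasi-strongly connected. Let $\|q\|,\|q'\|\le1$ and
$0<\epsilon\le1$. Suppose that, for all $i$, the numbers $q^Tx_i(s)$ and
$q'^Tx_i(s)$ are nonnegative and have sum at least $2\epsilon$. Then
\[
\min_iq^Tx_i(s+L)\ge\eta(\epsilon)
\qquad\text{or}\qquad
\min_iq'^Tx_i(s+L)\ge\eta(\epsilon).
\]
\end{prop}

\begin{pf}
Put $\epsilon_0=\epsilon$, $\epsilon_{k+1}=\gamma(\epsilon_k)$ and
$Z_k=\{i:q^Tx_i(s+k\Delta)<\epsilon_k\}$. Define $Z_k'$ in the same way with
$q'$. The sets $Z_0$ and $Z_0'$ are disjoint. By Propositions~\ref{prop:inv}
and~\ref{prop:edge}, $Z_{k+1}\subset Z_k$ and $Z_{k+1}'\subset Z_k'$.

Suppose $Z_k$ and $Z_k'$ are both nonempty. A root of $\G_{s+k\Delta}$ lies
outside one of these disjoint sets, say $Z_k$. A path from $Z_k$ to the root
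contains an edge $(i,j)$ with $i\in Z_k$ and $j\notin Z_k$, and then
$i\notin Z_{k+1}$ by Proposition~\ref{prop:edge}. So $|Z_k|+|Z_k'|$, which is
initially at most $n$, drops at every step while both sets are nonempty. Hence
$Z_{n-1}$ or $Z_{n-1}'$ is empty.
\end{pf}

We can now prove the main result.

\begin{prop}\label{prop:main}
Suppose $\G(t)$ is uniformly quasi-strongly connected, and let $B$ be a closed
ball contained in an open hemisphere, written as in \eqref{eq:ball}. Then $B^n$
is forward invariant under \eqref{eq:sys}, and $\A$ is globally uniformly
asymptotically stable relative to $B^n$. More precisely, for $x(0)\in B^n$ and
$0<\epsilon\le2$,
\[
D(x(t))\le2D(x(0))\quad\text{for }t\ge0,
\qquad
D(x(t))<\epsilon\quad\text{for }t\ge\frac{L}{\eta(c^2\epsilon/4)} .
\]
\end{prop}

\begin{pf}
By Proposition~\ref{prop:inv}, agents that start in a ball of the form
\eqref{eq:ball} remain in it. This gives the invariance of $B^n$. If
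$D(x(0))\le1$, it also applies to the ball with center $x_1(0)$ and Euclidean
radius $D(x(0))$, which gives the first bound. If $D(x(0))>1$, that bound is
trivial.

For the second bound, suppose $\|x_k(t^*)-x_l(t^*)\|\ge\epsilon$ for some $k$,
$l$ and $t^*\ge0$. Let $\xi$ be the vector of length $c/2$ in the direction of
$x_k(t^*)-x_l(t^*)$, and set
\[
m(t)=\min_i\frac{\xi^Tx_i(t)}{p^Tx_i(t)},\qquad
M(t)=\max_i\frac{\xi^Tx_i(t)}{p^Tx_i(t)},\qquad W=M-m .
\]
Since $c\le p^Tx_i\le1$, both $m$ and $M$ lie in $[-\frac12,\frac12]$. At time
$t^*$ we have $\xi^Tx_k=-\xi^Tx_l=\frac c4\|x_k-x_l\|$, so
$W(t^*)\ge c\epsilon/2$.

For $s\ge0$, consider the vectors
\[
q=\xi-m(s)p,\qquad q'=M(s)p-\xi ,
\]
which have norm at most $1$. All the $q^Tx_i$ and $q'^Tx_i$ are nonnegative at
time $s$, and by Proposition~\ref{prop:inv} they remain so. In other words, $m$
is nondecreasing and $M$ is nonincreasing. For $s\le t^*$ it follows that
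\[
(q+q')^Tx_i(s)=W(s)\,p^Tx_i(s)\ge c^2\epsilon/2\qquad\text{for all }i.
\]
Apply Proposition~\ref{prop:two} and divide by $p^Tx_i(s+L)\le1$. With
$\eta_*=\eta(c^2\epsilon/4)$, we get $m(s+L)\ge m(s)+\eta_*$ or
$M(s+L)\le M(s)-\eta_*$. Thus $W(s+L)\le W(s)-\eta_*$ for all $s\in[0,t^*]$.
Since $0\le W\le1$, this forces $(\lfloor t^*/L\rfloor+1)\eta_*\le1$, and so
$t^*<L/\eta_*$.
\end{pf}

\begin{cor}
Under the assumptions of Proposition~\ref{prop:main}, agents starting in $B$
converge to a common point of $B$. If in addition $f_{ij}(0)>0$ for all $i,j$,
then
\[
D(x(t))\le\frac2c\left(1-\frac{c\kappa^{n-1}}2\right)^{\lfloor t/L\rfloor},
\qquad\text{where }\kappa=\tfrac12\tau_De^{-2K\Delta}\phi(0)>0 .
\]
\end{cor}

\begin{pf}
Once $D(x(s))\le1$, invariance of balls gives $\|x_i(t)-x_1(s)\|\le D(x(s))$ for
$t\ge s$. The Cauchy criterion then gives a common limit. If $\phi(0)>0$, then
$\eta(\epsilon)\ge\kappa^{n-1}\epsilon$. In the previous proof, choose $k,l$ so
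that $\|x_k(t^*)-x_l(t^*)\|=D(x(t^*))$, which we may assume to be positive. For
$s\le t^*$, Proposition~\ref{prop:two} with $cW(s)/2$ in place of $\epsilon$ gives
$W(s+L)\le(1-c\kappa^{n-1}/2)W(s)$. Now use $W(0)\le1$ and
$D(x(t^*))\le2W(t^*)/c$.
\end{pf}

\subsection{The lifted protocol}

The remaining results are not needed for Proposition~\ref{prop:main}, and they
make no hemisphere assumption. Given nonzero $z_1(0),\dots,z_n(0)$, let $x$ solve
\eqref{eq:sys} with $x_i(0)=z_i(0)/\|z_i(0)\|$. Let $w$ solve \eqref{eq:lin}
along this trajectory, with $w_i(0)=1/\|z_i(0)\|$. By Proposition~\ref{prop:inv},
all the $w_i$ remain positive.

\begin{prop}\label{prop:lift}
The unique solution of \eqref{eq:lift} with these initial values is
$z_i=x_i/w_i$, $t\ge0$. For $t\ge s$ it satisfies
\begin{equation}\label{eq:P}
z_i(t)=\sum_jP_{ij}(t,s)z_j(s),\qquad
P_{ij}(t,s)=\frac{\Phi_{ij}(t,s)w_j(s)}{w_i(t)},
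\end{equation}
where $P(t,s)$ is row stochastic. If $D(x(t))\to0$, then the $z_i$'s are bounded
away from the origin.
\end{prop}

\begin{pf}
In the quotient rule for $z_i=x_i/w_i$, the terms containing $\lambda_i$ cancel
and leave $\dot z_i=\sum_ja_{ij}(w_j/w_i)(z_j-z_i)$. This is \eqref{eq:lift},
because $\|z_i\|=1/w_i$. Uniqueness holds since the right-hand side of
\eqref{eq:lift} is locally Lipschitz where all the $z_i$'s are nonzero. Both $x$
and $w$ are propagated by $\Phi$, which gives \eqref{eq:P} and $\sum_jP_{ij}=1$.

If $D(x(s))\le1$, then $x_1(s)^Tx_j(s)\ge\frac12$ for all $j$, and so
$1\ge x_1(s)^Tx_i(t)\ge\frac12\sum_j\Phi_{ij}(t,s)$ for $t\ge s$. Hence
$w_i(t)\le2\max_jw_j(s)$ for $t\ge s$, which proves the last claim.
\end{pf}

\citet{TMBG} leave open whether the agents on the sphere can reach consensus
while the lifted states tend to the origin. By Proposition~\ref{prop:lift}, they
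cannot. The next result contains Proposition~8 of that paper and adds an
exponential rate. \citet{ST} give a discrete-time criterion of a similar kind for
fixed strongly connected graphs.

\begin{prop}\label{prop:global}
Suppose $\G(t)$ is uniformly strongly connected and all the $z_i(0)$ are nonzero.
Suppose there is $K_d>0$ such that $a_{ij}(t)\ge K_d$ whenever $j\in\N_i(t)$, as
is the case if all $f_{ij}(0)>0$. Then the $z_i$'s converge exponentially to a
common point $\bar z\in\R^d$. Moreover, $\bar z\ne0$ if and only if
$D(x(t))\to0$.
\end{prop}

\begin{pf}
Fix $s$, choose $r$ with $w_r(s)$ maximal, and let $u_i(t)=\Phi_{ir}(t,s)$. This
is a nonnegative solution of \eqref{eq:lin} with $u_r(s)=1$. The proof of
Proposition~\ref{prop:edge} used the form $u_i=q^Tx_i$ only to bound $a_{ij}$ from
below, and now $\dot v_i\ge K_d\rho$ directly while $j\in\N_i(t)$. So its
conclusion holds for this $u$, with $\gamma(\epsilon)$ replaced by $\mu\epsilon$,
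where $\mu=\tau_De^{-2K\Delta}\min\{1,K_d\}$.

The sets $\{i:u_i(s+k\Delta)<\mu^k\}$ therefore decrease with $k$ and do not
contain $r$. As $r$ is a root in every window, they lose an element at each step
until they are empty. Thus $\Phi_{ir}(s+L,s)\ge\mu^{n-1}$ for all $i$. The
absolute row sums of the coefficient matrix of \eqref{eq:lin} are at most $2K$, so
$w_i(s+L)\le e^{2KL}w_r(s)$. Hence $P_{ir}(s+L,s)\ge\beta:=\mu^{n-1}e^{-2KL}$ for
all $i$.

Let $H(t)$ be the convex hull of the $z_i(t)$'s. By \eqref{eq:P}, these compact
sets are nested, and $H(s+L)\subset\beta z_r(s)+(1-\beta)H(s)$. They thus shrink
exponentially to a point $\bar z$. If $\bar z\neq0$, then
$x_i\to\bar z/\|\bar z\|$ for all $i$. The converse is the last claim of
Proposition~\ref{prop:lift}.
\end{pf}

\section{Conclusions}

Along any of its trajectories, the consensus protocol on the sphere is a positive
linear system. Under uniform quasi-strong connectivity and a dwell time for each
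agent, this fact, one estimate along an edge and one count prove global uniform
asymptotic stability of consensus relative to closed balls in an open hemisphere.
Weights that vanish at distance zero and roots that change with time are
included. The convergence bounds are explicit, but we have not tried to optimize
them.

The lifted protocol is obtained by dividing the states by a positive solution of
the same linear system. For uniformly strongly connected graphs with active
weights bounded away from zero, consensus on the sphere is equivalent to a nonzero
limit of the lifted states. We have not addressed the size of the set of initial
states for which that limit is zero.

\end{document}
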